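\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tg}{\theta_{g,\alpha}}
\newcommand{\that}{\widehat{\theta}_{\alpha}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\Vh}{\widehat{V}_{i,\alpha}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{\textbf{Sharp bias bounds in any dimension for model selection based on R\'enyi's pseudodistance with independent not identically distributed observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Akaike-type criterion is justified by showing that it estimates the expected discrepancy of the fitted model with small bias. For the robust criterion based on R\'enyi's pseudodistance (RP) and independent but not identically distributed observations (i.n.i.d.o.), Felipe, Jaenada, Miranda and Pardo derived asymptotic unbiasedness when the number $p$ of parameters is fixed. We prove that, for every sample size $n$, every $p$ and every fixed design, the bias is at most $Cn^{-1}\sum_i h_i^2$, where $h_1,\dots,h_n$ are the leverages. The model may be misspecified and the objective function need not be convex. The order of the bound is attained. For balanced designs it is $(p/n)^2$, which is negligible compared with the penalty whenever $p/n\to0$. We also find the bias, to the same accuracy, when the penalty is computed from the data alone. An additional term then appears, and we show that no statistic can avoid it in general. The results are applied to multiple linear regression and to binary responses, for which the minimax bias is obtained with its exact constant.
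\end{abstract}

\section{Introduction}

When several models are fitted to the same observations, the larger ones tend to look better than they are, because the data that choose the parameter are also used to judge the fit. A model selection criterion compensates by adding a penalty to the observed discrepancy. The penalty should equal the average amount by which the fit is overstated, so the bias of the criterion measures how well the penalty does its job. The penalty matters most for models with many parameters, and these are the models that an approximation in fixed dimension does not cover.

Akaike \cite{aka} showed that, for maximum likelihood in a correct model, the appropriate penalty per observation is $p/n$. Takeuchi \cite{tak} replaced $p$ by a trace that remains valid under misspecification. Konishi and Kitagawa treated general estimators in \cite{kk96} and the second-order bias in \cite{kk03}. These results concern identically distributed observations and fixed $p$.

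Robust criteria are obtained by changing the divergence. Mattheou et al.\ \cite{mlk} used the density power divergence, and Toma et al.\ \cite{tkt} used R\'enyi's pseudodistance (RP) \cite{jhhb}. For independent but not identically distributed observations (i.n.i.d.o.), the corresponding criteria are due to Kurata and Hamada \cite{kh} and to Felipe, Jaenada, Miranda and Pardo \cite{fjmp}; see \cite{gm} for a recent variant. The main theorem of \cite{fjmp} (Theorem 7 in the arXiv version) says that their $RP_{NH}$-criterion is unbiased for the expected discrepancy. It is written as an identity, but its proof discards terms of order $o(1/n)$ with $p$ fixed. Moreover, the penalty involves the unknown distributions of the observations.

Growing dimension has been studied in other settings. Expansions of regression M-estimators under conditions on the leverages go back to Huber \cite{hub} and Mammen \cite{mam}. Lv and Liu \cite{ll} derived the trace penalty for misspecified generalized linear models of fixed dimension, and Demirkaya et al.\ \cite{dfbl} gave conditions for its consistent estimation when $p=O(n^{c})$, $c<1/4$. Ostrovskii and Bach \cite{ob} obtained finite-sample risk bounds for convex losses, and Bellec \cite{bel} estimated the prediction error of convex M-estimators under Gaussian random design with $p$ proportional to $n$. Closest in spirit to our work are the finite-sample expansions of Spokoiny \cite{spo}, which reach $p\ll n$. They require a convex expected loss and a random part that is linear in the parameter. The RP objective in linear regression has neither property.

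The purpose of this paper is to determine the order of the bias of the $RP_{NH}$-criterion without any relation between $n$ and $p$. Under smoothness and identifiability conditions, Theorem \ref{main} gives
\[
\left|\text{bias of }RP_{NH}\right|\le \frac{C}{n}\sum_{i=1}^n h_i^2 ,
\]
where $h_i$ is the leverage of the $i$-th observation. This replaces $o(1/n)$ by $O(n^{-2})$ in the setting of \cite{fjmp}, and it gives $O(p^2/n^2)$ for balanced regression designs. There is no logarithmic factor, and the order cannot be improved. The same theorem covers a version of the criterion whose penalty does not involve the true distributions.

Section 2 sets up the model and proves a mean square representation of the estimator. Section 3 contains the main theorem and its application to the multiple linear regression model (MLRM). Section 4 gives a lower bound valid for all criteria, and an example in which our bounds are attained. Section 5 concludes.

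\section{R\'enyi's pseudodistance for i.n.i.d.o.\ in arbitrary dimension}

Let $Y_1,\dots,Y_n$ be independent, where $Y_i$ has density $g_i$ with respect to a $\sigma$-finite measure $dy$. The model assigns to $Y_i$ the density $f_i(y,A_i\theta)$, $\theta\in\Theta\subset\R^p$. Here $A_i$ is a known $q\times p$ matrix and $\sum_iA_i^TA_i$ is invertible. We regard $q$ as fixed and $p$ as arbitrary. The choice $q=p$, $A_i=I_p$ gives the setting of \cite{fjmp}, while the usual regression models have $q=1$ or $q=2$.

Up to a monotone transformation and a term free of the parameter, the RP between $f_i(\cdot,\eta)$ and $g_i$ is the expectation of $\Vh(Y_i,\eta)$, where
\[
\Vh(y,\eta)=\frac1\alpha-\frac{f_i(y,\eta)^\alpha}{\alpha\left(\int f_i(t,\eta)^{1+\alpha}dt\right)^{\alpha/(1+\alpha)}}\quad(\alpha>0),\qquad \widehat V_{i,0}=-\log f_i .
\]

\begin{definition}
Let $H_{n,\alpha}(\theta)=n^{-1}\sum_i\Vh(Y_i,A_i\theta)$ and $H_\alpha(\theta)=E[H_{n,\alpha}(\theta)]$. The {\bf best-fitting parameter} $\tg$ minimizes $H_\alpha$ over $\Theta$. A {\bf minimum RP estimator} (MRPE) $\that$ is any measurable minimizer of $H_{n,\alpha}$ over $\Theta$.
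\end{definition}

\begin{definition}
The {\bf leverage} of the $i$-th observation is
$h_i=\tr\big(A_i(\sum_jA_j^TA_j)^{-1}A_i^T\big)$. We write $S=\sum_ih_i^2$.
\end{definition}

We have $0\le h_i\le q$ and $\sum_ih_i=p$, so $p^2/n\le S\le p\max_ih_i$. A sequence of designs is called balanced if $\max_ih_i=O(p/n)$.

Primes denote derivatives in $\eta$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Our regularity conditions involve constants $D,M\ge1$, $0<r\le1$ and $\lambda>0$.

\begin{description}
\item[R1.] $\Theta$ is compact and convex, and $A_i\Theta$ lies in an open convex set $K_i\subset\R^q$ of diameter at most $D$.
\item[R2.] On $K_i$, $\Vh(Y_i,\eta)$ is integrable and four times continuously differentiable in $\eta$. Its derivatives of orders one to four have norm at most $M_i=M_i(Y_i)\ge1$, and $E[M_i^{12}]\le M$.
\item[R3.] $\Theta$ contains every $\theta$ with $\max_i|A_i(\theta-\tg)|\le r$.
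\item[R4.] $H_\alpha(\theta)-H_\alpha(\tg)\ge\frac{\lambda}{2n}\sum_i|A_i(\theta-\tg)|^2$ for all $\theta\in\Theta$.
\end{description}

These conditions are not implied by conditions C1--C8 of \cite{fjmp}. They ask for one more derivative, more moments and a bounded range for $A_i\theta$, which allow us to control expectations and not only limit laws. On the other hand, we do not ask that each observation have a positive definite expected Hessian in $\theta$ (condition C4), which is impossible when $p>q$.

Conditions {\bf R1--R4} are assumed in all general statements below. The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on $q,D,M,r,\lambda$, on the constant $\kappa$ of Section 3, and on constants appearing in the hypotheses of the statement. They never depend on $n$, $p$ or the design.

After a linear change of parameter we may assume $n^{-1}\sum_iA_i^TA_i=I_p$. Define
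\[
\Psi_n(\theta)=\frac1n\sum_iA_i^TE\big[\Vh''(Y_i,A_i\theta)\big]A_i,\qquad
\Omega_n(\theta)=\frac1n\sum_iA_i^T\mathrm{Var}\big[\Vh'(Y_i,A_i\theta)\big]A_i,
\]
and abbreviate $\Psi=\Psi_n(\tg)$, $\Omega=\Omega_n(\tg)$. The conditions give $\nabla H_\alpha(\tg)=0$ and $\lambda I_p\preceq\Psi\preceq CI_p$.

The proofs use local coordinates. Put $B_i=A_i/\sqrt n$, $U=\sqrt n(\Theta-\tg)$ and $\uh=\sqrt n(\that-\tg)$. \emph{For a vector $u\in\R^p$ we write $u_i=B_iu\in\R^q$.} Let
\[
\ell_i(v)=\Vh(Y_i,A_i\tg+v),\qquad L(u)=\sum_i\ell_i(u_i),\qquad \cB_t=\{u:\max_i|u_i|\le t\}.
\]
Then $\uh$ minimizes $L$ over $U$, and $\cB_r\subset U\subset\cB_D$. With $P_{ij}=B_i\Psi^{-1}B_j^T$, the identity $\sum_iB_i^TB_i=I_p$ yields
\begin{gather}
\sum_i|u_i|^2=|u|^2,\qquad \Big|\sum_iB_i^T\zeta_i\Big|^2\le\sum_i|\zeta_i|^2,\qquad
\Big\|\sum_iB_i^T\xi_iB_i\Big\|_F^2\le\sum_ih_i\|\xi_i\|^2,\label{frame}\\
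\|P_{ij}\|\le C\sqrt{h_ih_j},\qquad \sum_j\|P_{ij}\|^2\le Ch_i,\label{hat}
\end{gather}
for all vectors $\zeta_i$ and symmetric matrices $\xi_i$. For the last inequality in (\ref{frame}), bound the $(i,j)$ term of the square by $\frac12(\|\xi_i\|^2+\|\xi_j\|^2)\|B_iB_j^T\|_F^2$ and use $\sum_j\|B_iB_j^T\|_F^2=h_i$.

We shall use three known facts about a standard normal vector $\gamma$ in $\R^p$.
\begin{description}
\item[G1.] (Dual Sudakov inequality \cite[Section 3.3]{lt}.) For any seminorm $\|\cdot\|_*$, the Euclidean ball of radius $\rho$ can be covered by at most $\exp\{C\rho^2(E\|\gamma\|_*)^2/t^2\}$ sets of $\|\cdot\|_*$-diameter at most $t$, where $C$ is universal.
\item[G2.] (\v Sid\'ak's inequality \cite{sid}.) $\Pr(|a_j^T\gamma|\le t\text{ for all }j)\ge\prod_j\Pr(|a_j^T\gamma|\le t)$.
\item[G3.] For a closed set $\cB$, $E[\mathrm{dist}(\gamma,\cB)^2]\le-2\log\Pr(\gamma\in\cB)$. This is Talagrand's transportation inequality \cite{tal} applied to the law of $\gamma$ conditioned on $\cB$.
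\end{description}

The first lemma replaces the usual uniform convergence of the Hessian, which may fail in our setting. The use of covering numbers for sums of smooth functions of linear forms follows \cite{rv,sst}, and the subtraction of a quadratic term follows \cite{lrs}. Here we group the observations by leverage, which produces $S$ and avoids logarithms. Let $\tau(v)=\min(|v|,1)$.

\begin{lemma}\label{offset}
Let $0\in T\subset\R^p$ and $N_i=D^2M_i^2$. Let $\phi_i(v)=\phi_i(Y_i,v)$ satisfy, for $v,v'\in B_iT$,
\[
\phi_i(0)=0,\qquad|\phi_i(v)|\le N_i,\qquad|\phi_i(v)-\phi_i(v')|\le N_i\big(\tau(v)+\tau(v')\big)|v-v'| .
\]
Then, for every $\delta>0$,
\[
E\sup_{u\in T}\Big\{\Big|\sum_i\big(\phi_i(u_i)-E\phi_i(u_i)\big)\Big|-\delta|u|^2\Big\}\le C_\delta S .
\]
\end{lemma}

\begin{proof}
By symmetrization it suffices to bound the expectation of
\[
Z=\sup_{u\in T}\Big\{2\Big|\sum_ie_i\phi_i(u_i)\Big|-\delta|u|^2\Big\},
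\]
where the $e_i$ are independent random signs. We first condition on $Y_1,\dots,Y_n$, and write $\|\cdot\|_{12}$ for the $L^{12}$ norm over the signs. Indices with $h_i=0$ contribute nothing. For $k\ge1$ let
\[
I_k=\{i:q2^{-k}<h_i\le q2^{1-k}\},\qquad\Lambda_k=\Big(\sum_{i\in I_k}N_i^2\Big)^{1/2},\qquad W_k=\Big(\sum_{i\in I_k}N_i^6\Big)^{1/6}.
\]
Note that $\sum_k4^{-k}|I_k|\le S$.

Fix $\rho>0$ and a nonempty $I_k$. Let $F$ be the set of vectors $(\phi_i(u_i))_{i\in I_k}$ with $u\in T$, $|u|\le\rho$. Since $\sum_i\tau(u_i)^3\le\rho^2$, H\"older's inequality shows that the vectors corresponding to $u$ and $u'$ are at distance at most $2\rho^{2/3}\|u-u'\|_*$, where
\[
\|u\|_*=\Big(\sum_{i\in I_k}N_i^6|u_i|^6\Big)^{1/6},\qquad E\|\gamma\|_*\le C2^{-k/2}W_k .
\]
For $0\le j\le2k$ let $t_j=2^{-j}\Lambda_k$, and let $F_j$ be a maximal subset of $F$ that contains $0$ and has mutual distances greater than $t_j$. Then $F_0=\{0\}$, and {\bf G1} gives
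\[
t_j\sqrt{\log|F_j|}\le C\rho^{5/3}2^{-k/2}W_k .
\]
For $f\in F$ let $f^j$ be a nearest point of $F_j$, and write $f=(f-f^{2k})+\sum_{j=1}^{2k}(f^j-f^{j-1})$. The inner product of the first term with the signs is at most $4^{-k}|I_k|^{1/2}\Lambda_k$ in absolute value. The $j$-th difference has length at most $3t_j$ and takes at most $|F_j||F_{j-1}|$ values. It is zero if this product equals one. The largest absolute value of $m\ge2$ Rademacher sums with coefficient vectors of length at most $t$ has $L^{12}$ norm at most $Ct\sqrt{\log m}$. So each of the $2k$ differences contributes at most $C\rho^{5/3}2^{-k/2}W_k$ in $L^{12}$.

Now sum over $k$. With $X(\rho)=\sup_{u\in T,|u|\le\rho}|\sum_ie_i\phi_i(u_i)|$, we obtain
\begin{gather*}
\|(X(\rho)-\Gamma_1)_+\|_{12}\le C\rho^{5/3}\Gamma_2,\\
\Gamma_1=\sum_k4^{-k}|I_k|^{1/2}\Lambda_k,\qquad\Gamma_2=\sum_kk2^{-k/2}W_k .
\end{gather*}
Take $\rho_j=2^j\Gamma_2^3$ and $X_j=(X(\rho_j)-\Gamma_1)_+$, so that $\|X_j\|_{12}\le C2^{5j/3}\Gamma_2^6$. Splitting $T$ according to the size of $|u|$ gives
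\[
Z\le2\Gamma_1+2X_0+\sum_{j\ge1}(2X_j-\delta\rho_{j-1}^2)_+ .
\]
As $(s-a)_+\le s^{12}/a^{11}$ for $s\ge0$ and $a>0$, the $j$-th summand has conditional mean at most $C_\delta4^{-j}\Gamma_2^6$. Hence $EZ\le C_\delta E[\Gamma_1+\Gamma_2^6]$. Finally, $E\Gamma_1\le C\sum_k4^{-k}|I_k|\le CS$, and Minkowski's inequality gives
\[
(E\Gamma_2^6)^{1/6}\le C\sum_kk2^{-k/2}(4^kS)^{1/6}=CS^{1/6}\sum_kk2^{-k/6}.
\]
The last series converges, which proves the lemma.
\end{proof}

We apply Lemma \ref{offset} twice: to $\phi_i(v)=M_i^2\tau(v)^2$ with $T=\R^p$, and to $\phi_i(v)=\ell_i(v)-\ell_i(0)-\ell_i'(0)^Tv$ with $T=U$. In the second case $\sum_iE\phi_i(u_i)\ge\lambda|u|^2/2$ by {\bf R4}. Thus there is a random variable $\Gamma\ge0$ with $E\Gamma\le CS$ such that
\begin{align}
\sum_iM_i^2\tau(u_i)^2&\le C|u|^2+\Gamma&&\text{for all }u\in\R^p,\label{up}\\
Q(u):=L(u)-L(0)-\nabla L(0)^Tu&\ge\frac\lambda4|u|^2-\Gamma&&\text{for all }u\in U.\label{low}
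\end{align}

We call $x$ a {\bf score vector} if $x=-\Psi^{-1}\sum_jB_j^T\zeta_j$, where $\zeta_j$ is a function of $Y_j$ with mean zero and $|\zeta_j|\le CM_j$. In that case $x_i=-\sum_jP_{ij}\zeta_j$.

\begin{lemma}\label{mom}
Let $x,z$ be score vectors. Let $\xi_i$ be a symmetric matrix with mean zero and $T_i$ a trilinear form, both functions of $Y_i$ with norm at most $CM_i$. Put $\Xi=\sum_iB_i^T\xi_iB_i$. Then each of
\[
\sum_iE\big[M_i^2|x_i|^4\big],\qquad E|\Xi x|^2,\qquad\big|E[z^T\Xi x]\big|,\qquad\sum_i\big|E\,T_i[z_i,x_i,x_i]\big|
\]
is at most $CS$.
\end{lemma}

\begin{proof}
The Marcinkiewicz--Zygmund inequality and (\ref{hat}) give $E|x_i|^{12}\le Ch_i^6$. The first bound follows by H\"older's inequality.

Next, $\Xi x=-\sum_{i,j}B_i^T\xi_iP_{ij}\zeta_j$. By (\ref{frame}), the part with $i=j$ has mean square at most $C\sum_i\|P_{ii}\|^2\le CS$. Among the other terms, those belonging to different unordered pairs are orthogonal. Their sum therefore has mean square at most $C\sum_{i,j}h_i\|P_{ij}\|^2\le CS$.

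For the last two bounds, expand $x_i$ and $z_i$. In $E[z_i^T\xi_ix_i]$ only the term in which both summation indices equal $i$ survives, and it is $O(h_i^2)$. In $E\,T_i[z_i,x_i,x_i]$ a term vanishes if some index other than $i$ occurs exactly once. So either the three indices coincide, or one equals $i$ and the other two coincide. The total is at most
\[
C\sum_{i,j}\big(\|P_{ij}\|^3+\|P_{ii}\|\|P_{ij}\|^2\big)\le C\sum_{i,j}(h_i+h_j)\|P_{ij}\|^2\le CS,
\]
as claimed.
\end{proof}

The distance between a point $u$ and a score vector $x$ will be measured by
\[
\cE(u,x)=\sum_iM_i^2\big(|u_i-x_i|^2+|u_i|^4+|x_i|^4\big)\ge|u-x|^2 .
\]
If $u\in U$, then $|u_i|^2\le4|x_i|^2+2D|u_i-x_i|$, as one sees by considering whether $|u_i|\le2|x_i|$. Together with Lemma \ref{mom}, this shows that every random $u\in U$ satisfies
\begin{equation}\label{red}
E\,\cE(u,x)\le C\,E\sum_iM_i^2|u_i-x_i|^2+CS .
\end{equation}

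In high dimension a score vector may lie outside $U$ with probability close to one. It is nevertheless close to $U$ in mean square.

\begin{lemma}\label{proj}
Let $x$ be a score vector, let $0<t\le r$, and let $\bar x$ be the Euclidean projection of $x$ onto $\cB_t$. Then $E\,\cE(\bar x,x)\le C_tS$.
\end{lemma}

\begin{proof}
The function $F=\mathrm{dist}(\cdot,\cB_t)^2$ is convex. Let $\zeta_i^*$ be independent copies of the $\zeta_i$, and let $Z_i$ be independent standard normal variables. By symmetrization and Jensen's inequality,
\[
EF(x)\le EF\Big(\sum_iZ_ia^{(i)}\Big),\qquad a^{(i)}=\sqrt{\pi/2}\,\Psi^{-1}B_i^T(\zeta_i-\zeta_i^*).
\]
Given the $a^{(i)}$, the last sum is normal with covariance $\Sigma=\sum_ia^{(i)}a^{(i)T}$. We have $E\Sigma\preceq CI_p$ and $E\|\Sigma-E\Sigma\|_F^2\le\sum_iE|a^{(i)}|^4\le CS$. The inequality $s\le1+s^2$ gives
\[
\Sigma\preceq c^2I_p+(\Sigma-E\Sigma)^2
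\]
for a constant $c$. Enlarging the covariance of a centered normal vector cannot decrease the mean of a convex function, and $F(u+u')\le2F(u)+2|u'|^2$. Therefore $EF(x)\le2EF(c\gamma)+CS$.

Each row of $B_i$ has length at most $\sqrt{h_i}$. So {\bf G3} and {\bf G2} give
\[
EF(c\gamma)\le-2c^2q\sum_{i:h_i>0}\log\Pr\Big(|Z_1|\le\frac{t}{c\sqrt{qh_i}}\Big)\le C_t\sum_ih_i^2 ,
\]
where the last step uses the normal tail bound and $h_i\le q$. Thus $w=\bar x-x$ satisfies $E|w|^2\le C_tS$.

If $|w_i|>2$, then $|x_i|\ge|w_i|/2>1$, because $|\bar x_i|\le1$. Hence $|w_i|\le2\tau(w_i)+2|x_i|^2$ in all cases. By (\ref{up}) and Lemma \ref{mom}, $E\sum_iM_i^2|w_i|^2\le C_tS$, and (\ref{red}) completes the proof.
\end{proof}

From now on we put
\[
m_i=E\ell_i'(0),\qquad\psi_i=\ell_i'(0)-m_i,\qquad x=-\Psi^{-1}\nabla L(0)=-\Psi^{-1}\sum_iB_i^T\psi_i .
\]
The last equality holds because $\sum_iB_i^Tm_i=0$. The individual $m_i$ need not vanish.

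\begin{theorem}\label{rep}
Assume {\bf R1--R4}. Every MRPE satisfies $E\,\cE(\uh,x)\le CS$. In particular,
\[
E\left|\that-\tg+\Psi^{-1}\nabla H_{n,\alpha}(\tg)\right|^2\le\frac{CS}{n}.
\]
\end{theorem}

\begin{proof}
Let $\Xi=\nabla^2L(0)-\Psi$ and $R_i(v)=\ell_i'(v)-\ell_i'(0)-\ell_i''(0)v$, so that $|R_i(v)|\le M_i|v|^2$. For $u\in U$,
\begin{equation}\label{grad}
\nabla L(u)=\Psi(u-x)+\Xi u+\sum_iB_i^TR_i(u_i).
\end{equation}
Writing $\Xi u=\Xi x+\Xi(u-x)$ and using (\ref{frame}), we get
\begin{equation}\label{gradb}
|\nabla L(u)|^2\le C|\Xi x|^2+C\,\cE(u,x).
\end{equation}

Let $0<\delta\le1$ be a constant to be chosen. Let $\bar x$ be the projection of $x$ onto $\cB_{\delta r}$, and put $w=\uh-\bar x$. Since $|w_i|\le2D$, (\ref{up}) gives
\begin{equation}\label{w}
\sum_iM_i^2|w_i|^2\le C_0(|w|^2+\Gamma),
\end{equation}
where $C_0$ does not depend on $\delta$. The point $w^\circ=w/(1+\delta)$ is a convex combination of $\uh$ and $-\bar x/\delta\in\cB_r$, so it belongs to $U$. Taylor's formula gives
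\begin{align*}
L(\uh)-L(\bar x)-\nabla L(\bar x)^Tw&=\sum_i\int_0^1(1-t)\,w_i^T\ell_i''(\bar x_i+tw_i)w_i\,dt,\\
(1+\delta)^2Q(w^\circ)&=\sum_i\int_0^1(1-t)\,w_i^T\ell_i''(tw_i^\circ)w_i\,dt .
\end{align*}
The arguments of $\ell_i''$ differ by $|\bar x_i+t\delta w_i^\circ|\le2\delta D$. So the two expressions differ by at most $\delta D\sum_iM_i|w_i|^2$. Since $L(\uh)\le L(\bar x)$, (\ref{low}) and (\ref{w}) imply
\[
0\ge-|\nabla L(\bar x)|\,|w|+\frac\lambda4|w|^2-4\Gamma-\delta DC_0(|w|^2+\Gamma).
\]
Choose $\delta=\min\{1,\lambda/(8DC_0)\}$. Then $|w|^2\le C(|\nabla L(\bar x)|^2+\Gamma)$. By (\ref{gradb}) and Lemmas \ref{mom} and \ref{proj}, $E|w|^2\le CS$. As $\uh-x=w+(\bar x-x)$, the theorem follows from (\ref{w}), Lemma \ref{proj} and (\ref{red}).
\end{proof}

\subsection{Example: The regularity conditions under the MLRM}\label{ex1}

Let $\alpha>0$ and take the working model $Y_i\sim N(X_i^T\beta,\sigma^2)$, with a fixed $n\times(p-1)$ design matrix $\mathbb X$ of full column rank. Here $q=2$, $A_i\theta=(X_i^T\beta,\sigma)$, and
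\[
h_i=X_i^T(\mathbb X^T\mathbb X)^{-1}X_i+\frac1n .
\]
We use $\Theta=\{(\beta,\sigma):\max_i|X_i^T\beta|\le b,\ \sigma_-\le\sigma\le\sigma_+\}$ with $\sigma_->0$. Some restriction is necessary, because $H_{n,\alpha}\to-\infty$ if one observation is interpolated and $\sigma\to0$. The loss is
\[
\Vh(y,\mu,\sigma)=\frac1\alpha-\frac{c_\alpha(\sigma)}{\alpha}\exp\Big(-\frac{\alpha(y-\mu)^2}{2\sigma^2}\Big),\qquad c_\alpha(\sigma)=\Big(\frac{1+\alpha}{2\pi\sigma^2}\Big)^{\frac{\alpha}{2(1+\alpha)}} .
\]
Its derivatives are bounded uniformly in $y$. Hence {\bf R1} and {\bf R2} hold for all true distributions, with no moment assumption on $Y_i$.

Suppose that $Y_i=X_i^T\beta_0+\varepsilon_i$ with i.i.d.\ errors and $\max_i|X_i^T\beta_0|\le b-r$. Suppose also that $V(\mu,\sigma)=E\Vh(\varepsilon_i,\mu,\sigma)$ has a unique minimizer $(0,\sigma_0)$ on $[-2b,2b]\times[\sigma_-,\sigma_+]$, with positive definite Hessian and $\sigma_-+r\le\sigma_0\le\sigma_+-r$. By compactness,
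\[
V(\mu,\sigma)-V(0,\sigma_0)\ge\frac\lambda2\big(\mu^2+(\sigma-\sigma_0)^2\big)
\]
for some $\lambda>0$. Averaging over $i$ shows that $\tg=(\beta_0,\sigma_0)$ and that {\bf R3} and {\bf R4} hold, with the same constants for every design. This covers $N(0,\sigma_0^2)$ errors: uniqueness follows from H\"older's inequality, and the Hessian is given in Section \ref{ex2}.

Misspecified means are also allowed. Use the parameter $(\beta/\sigma^2,1/\sigma^2)$, in which $\Theta$ is still convex. Then $\Vh=(1-e^{-\alpha\rho})/\alpha$, with
\[
\rho(y,\eta)=-\eta_1y+\frac{\eta_2y^2}{2}+\frac1{1+\alpha}\log\int e^{(1+\alpha)(\eta_1t-\eta_2t^2/2)}dt .
\]
Let $\alpha\le1$ and let the $EY_i^4$ be bounded. Then $\rho\ge-c_1$, $E\rho\le c_1$, $E|\rho'|^2\le c_1$ and $\rho''\succeq c_2I_2$, for positive constants $c_1,c_2$ free of $\alpha$. Hence
\[
E\Vh''=E\big[e^{-\alpha\rho}(\rho''-\alpha\rho'\rho'^T)\big]\succeq(c_2e^{-\alpha c_1}-\alpha c_1e^{\alpha c_1})I_2 .
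\]
So {\bf R4} holds for all such $g_i$ once $\alpha$ is below a threshold that does not depend on $n$, $p$ or the design. Only {\bf R3} remains to be assumed.

\section{Bias of the model selection criterion based on RP}

A criterion is computed for each candidate model, and the model with the smallest value is selected. The quantity to be estimated is $E[H_\alpha(\that)]$. Since bias is a property of each candidate separately, we fix one and omit its index.

Fix $0<\kappa\le\lambda/2$. For a symmetric matrix $W$, let $[W]_\kappa$ be the matrix obtained by raising to $\kappa$ every eigenvalue smaller than $\kappa$. Recall that the parameter is normalized so that $n^{-1}\sum_iA_i^TA_i=I_p$.

\begin{definition}
The {\bf $RP_{NH}$-criterion} and the {\bf empirical $RP_{NH}$-criterion} are
\begin{align*}
RP_{NH}&=H_{n,\alpha}(\that)+\frac1n\tr\big(\Omega_n(\that)[\Psi_n(\that)]_\kappa^{-1}\big),\\
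\widehat{RP}_{NH}&=H_{n,\alpha}(\that)+\frac1n\tr\big(\widehat\Omega_n[\widehat\Psi_n]_\kappa^{-1}\big),
\end{align*}
where $\widehat\Psi_n=\nabla^2H_{n,\alpha}(\that)$ and $\widehat\Omega_n=n^{-1}\sum_iA_i^T\Vh'(Y_i,A_i\that)\Vh'(Y_i,A_i\that)^TA_i$.
\end{definition}

The first is the criterion of \cite{fjmp}, where $\Psi_n(\theta)$ is assumed to be invertible on all of $\Theta$. Under that assumption $\Psi_n(\theta)$ is positive definite throughout $\Theta$, and the truncation has no effect when $\kappa$ is a lower bound for its eigenvalues. The second criterion does not involve the densities $g_i$.

Theorem \ref{rep} combined with the Cauchy--Schwarz inequality would leave an error of order $\sqrt{pS}/n$ in the bias. The next lemma reduces it to $S/n$ by using the optimality of $\uh$ in the direction of a second score vector.

\begin{lemma}\label{cov}
Let $k_i(v)=k_i(Y_i,v)$ be four times continuously differentiable on $K_i-A_i\tg$, with derivatives of orders one to four bounded by $CM_i$. Suppose that $k_i(0)$, $k_i'(0)$ and $k_i''(0)$ have mean zero. Then
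\[
E\sum_ik_i(\uh_i)=-\sum_iE\big[k_i'(0)^TP_{ii}\psi_i\big]+O(S).
\]
\end{lemma}

\begin{proof}
Consider the score vector $z=-\Psi^{-1}\sum_iB_i^Tk_i'(0)$. Let $\bar x$ and $\bar z$ be the projections of $x$ and $z$ onto $\cB_{r/2}$. By Lemma \ref{proj} and Theorem \ref{rep}, the variable
\[
\cE_0=\cE(\uh,x)+\cE(\bar x,x)+\cE(\bar z,z)
\]
has mean $O(S)$.

We first claim that, for all $\Xi$ and $T_i$ as in Lemma \ref{mom} and for $a\in\{\uh,\bar z\}$,
\begin{equation}\label{claim}
E[a^T\Xi\uh]=O(S),\qquad E\sum_iT_i[a_i,\uh_i,\uh_i]=O(S).
\end{equation}
Let $a^\circ=x$ if $a=\uh$, and $a^\circ=z$ if $a=\bar z$. Then
\[
a^T\Xi\uh-a^{\circ T}\Xi x=(a-a^\circ)^T\Xi x+(\uh-x)^T\Xi a^\circ+(a-a^\circ)^T\Xi(\uh-x),
\]
which is at most $C(|\Xi x|^2+|\Xi a^\circ|^2+\cE_0)$ in absolute value. Also,
\begin{align*}
&\sum_i\big|T_i[a_i,\uh_i,\uh_i]-T_i[a_i^\circ,x_i,x_i]\big|\\
&\quad\le C\sum_iM_i\big(|a_i-a_i^\circ|+|\uh_i-x_i|\big)\big(|a_i^\circ|^2+|\uh_i|^2+|x_i|^2\big)\le C\cE_0 .
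\end{align*}
So (\ref{claim}) follows from Lemma \ref{mom}.

Now expand each $k_i$ to third order at $0$. The remainders add up to at most $C\sum_iM_i|\uh_i|^4\le C\cE_0$. The constant terms have mean zero, and the quadratic and cubic terms have total mean $O(S)$ by (\ref{claim}). Therefore
\[
E\sum_ik_i(\uh_i)=-E[z^T\Psi x]-E[z^T\Psi(\uh-x)]+O(S).
\]
By independence, $E[z^T\Psi x]=\sum_iE[k_i'(0)^TP_{ii}\psi_i]$. Since $|(z-\bar z)^T\Psi(\uh-x)|\le C\cE_0$, it remains to show that $E[\bar z^T\Psi(\uh-x)]=O(S)$.

By (\ref{grad}), with $\Xi=\nabla^2L(0)-\Psi$,
\[
\bar z^T\Psi(\uh-x)=\bar z^T\nabla L(\uh)-\bar z^T\Xi\uh-\frac12\sum_i\ell_i'''(0)[\bar z_i,\uh_i,\uh_i]+O\Big(\sum_iM_i|\bar z_i||\uh_i|^3\Big).
\]
The last term is $O(\cE_0)$, and the two preceding ones are covered by (\ref{claim}). The first term need not vanish, since $\uh$ may lie on the boundary of $U$. However, both points $\bar x\pm\bar z$ belong to $\cB_r\subset U$. As $\uh$ minimizes $L$ over the convex set $U$, we have $\nabla L(\uh)^T(\bar x\pm\bar z-\uh)\ge0$. Together with (\ref{gradb}), this gives
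\[
|\bar z^T\nabla L(\uh)|\le|\nabla L(\uh)|\,|\uh-\bar x|\le C(|\Xi x|^2+\cE_0).
\]
The right-hand side has mean $O(S)$, and the lemma is proved.
\end{proof}

We also need to know the effect of evaluating the penalty at the estimator.

\begin{lemma}\label{plug}
Let $\omega_i(v)$ and $\chi_i(v)$ be symmetric $q\times q$ matrices, possibly depending on $Y_i$, that are twice continuously differentiable on $K_i-A_i\tg$. Suppose that they and their first two derivatives are bounded by $CM_i^2$, and that $\sum_iB_i^TE[\chi_i(0)]B_i=\Psi$. Put
\[
\widetilde\Omega=\sum_iB_i^T\omega_i(\uh_i)B_i,\qquad\widetilde\Psi=\sum_iB_i^T\chi_i(\uh_i)B_i,\qquad\Omega_0=\sum_iB_i^TE[\omega_i(0)]B_i .
\]
Then $E\tr(\widetilde\Omega[\widetilde\Psi]_\kappa^{-1})=\tr(\Omega_0\Psi^{-1})+O(S)$.
\end{lemma}

\begin{proof}
Let $\Delta_1=\widetilde\Omega-\Omega_0$ and $\Delta_2=\widetilde\Psi-\Psi$. We show that, for $j=1,2$ and every nonrandom matrix $W$,
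\begin{equation}\label{delta}
E\|\Delta_j\|_F^2\le CS,\qquad|E\tr(W\Delta_j)|\le C\|W\|S .
\end{equation}
The two cases are identical, so take $j=1$ and write
\[
\Delta_1=\sum_iB_i^T\big(\omega_i(0)-E\omega_i(0)\big)B_i+\sum_iB_i^T\big(\omega_i(\uh_i)-\omega_i(0)\big)B_i .
\]
The first sum has independent centered terms, so its mean squared Frobenius norm is at most $CS$. By (\ref{frame}), the squared Frobenius norm of the second is at most
\[
C\sum_ih_iM_i^4|\uh_i|^2\le C\sum_i\big(h_i^2M_i^8+|\uh_i|^4\big),
\]
which has mean $O(S)$ by Theorem \ref{rep}. Next,
\[
\omega_i(\uh_i)-\omega_i(0)=\omega_i'(0)[x_i]+O\big(M_i^2(|\uh_i-x_i|+|\uh_i|^2)\big),
\]
and $E\,\omega_i'(0)[x_i]=-E\,\omega_i'(0)[P_{ii}\psi_i]=O(h_i)$. Since $\|B_iWB_i^T\|\le\|W\|h_i$,
\[
|E\tr(W\Delta_1)|\le C\|W\|\,E\Big[\sum_ih_i^2M_i^2+\cE(\uh,x)\Big].
\]
This proves (\ref{delta}).

Let $N=[\widetilde\Psi]_\kappa$ and $\Delta_3=N-\widetilde\Psi\succeq0$. If $v$ is a unit eigenvector of $\widetilde\Psi$ with eigenvalue $\mu<\kappa$, then $|\Delta_2v|\ge\lambda-\mu\ge\max(\lambda/2,\kappa-\mu)$. Summing over an orthonormal system of such eigenvectors gives
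\[
\|\Delta_3\|_F\le\|\Delta_2\|_F,\qquad\tr(\Delta_3)\le\frac2\lambda\|\Delta_2\|_F^2 .
\]
With $\Delta=N-\Psi=\Delta_2+\Delta_3$, we have
\[
N^{-1}=\Psi^{-1}-\Psi^{-1}\Delta N^{-1}=\Psi^{-1}-\Psi^{-1}\Delta\Psi^{-1}+\Psi^{-1}\Delta N^{-1}\Delta\Psi^{-1}.
\]
Use the first identity in $\tr(\Delta_1N^{-1})$ and the second in $\tr(\Omega_0N^{-1})$. Since $\|N^{-1}\|\le1/\kappa$ and $\|\Omega_0\|\le C$, we obtain
\begin{align*}
\tr(\widetilde\Omega N^{-1})={}&\tr(\Omega_0\Psi^{-1})+\tr(\Psi^{-1}\Delta_1)-\tr(\Psi^{-1}\Omega_0\Psi^{-1}\Delta_2)\\
&+O\big(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2\big).
\end{align*}
Taking expectations and applying (\ref{delta}) finishes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume {\bf R1--R4} and let $0<\kappa\le\lambda/2$. There is a constant $C$, depending only on $q,D,M,r,\lambda,\kappa$, such that for every $n$, every $p$, every design and every MRPE,
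\begin{align}
\Big|E[H_\alpha(\that)]-E[H_{n,\alpha}(\that)]-\frac1n\tr(\Omega\Psi^{-1})\Big|&\le\frac Cn\sum_{i=1}^nh_i^2,\label{m1}\\
\Big|E[RP_{NH}]-E[H_\alpha(\that)]\Big|&\le\frac Cn\sum_{i=1}^nh_i^2,\label{m2}\\
\Big|E[\widehat{RP}_{NH}]-E[H_\alpha(\that)]-b_n\Big|&\le\frac Cn\sum_{i=1}^nh_i^2,\label{m3}
\end{align}
where
\[
b_n=\frac1n\sum_{i=1}^nm_i^TP_{ii}m_i,\qquad0\le b_n\le\frac1{\lambda n}\sum_{i=1}^nh_i|m_i|^2 .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{cov} to $k_i(v)=E[\ell_i(v)]-\ell_i(v)$. Then $\sum_ik_i(\uh_i)=nH_\alpha(\that)-nH_{n,\alpha}(\that)$ and $k_i'(0)=-\psi_i$. As $\sum_iE[\psi_i^TP_{ii}\psi_i]=\tr(\Omega\Psi^{-1})$, we get (\ref{m1}).

Next apply Lemma \ref{plug} to $\omega_i(v)=\mathrm{Var}[\ell_i'(v)]$ and $\chi_i(v)=E[\ell_i''(v)]$. Here $\Omega_0=\Omega$, so (\ref{m2}) follows from (\ref{m1}).

Finally apply Lemma \ref{plug} to $\omega_i=\ell_i'\ell_i'^T$ and $\chi_i=\ell_i''$. Now $\Omega_0=\Omega+\sum_iB_i^Tm_im_i^TB_i$, so $\tr(\Omega_0\Psi^{-1})=\tr(\Omega\Psi^{-1})+nb_n$. This gives (\ref{m3}). The bound on $b_n$ follows from $0\preceq P_{ii}\preceq(h_i/\lambda)I_q$.
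\end{proof}

If $\tr(\Omega)$ is of order $p$, the penalty is of order $p/n$. The bias of $RP_{NH}$ is then negligible compared with the penalty as soon as $S/p\to0$. This holds when $\max_ih_i\to0$, and it even allows some leverages to stay large. For balanced designs the condition is $p/n\to0$, and the stronger conclusion that the bias is $o(1/n)$ holds whenever $p^2/n\to0$.

The term $b_n$ vanishes when each function $E\Vh(Y_i,\cdot)$ is stationary at $A_i\tg$. This is the case for a correct model, and for any model fitted to i.i.d.\ data with common $f_i$ and $A_i=I_p$.

The proofs use the loss only through {\bf R1--R4}. So Theorem \ref{main} also applies to Takeuchi's criterion ($\alpha=0$) and to the trace criterion based on the density power divergence, whenever these conditions hold.

\subsection{Example: The RP-based criterion under the MLRM}\label{ex2}

Consider the model of Section \ref{ex1} with normal errors. Direct integration shows that, when the true scale is $\sigma$, the expected Hessian and the variance of the gradient of $\Vh$ at the true parameter are
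\begin{align*}
\chi(\sigma)&=\frac{c_\alpha(\sigma)}{\sigma^2}\,\mathrm{diag}\Big(\frac1{(1+\alpha)^{3/2}},\ \frac2{(1+\alpha)^{5/2}}\Big),\\
\omega(\sigma)&=\frac{c_\alpha(\sigma)^2}{\sigma^2}\,\mathrm{diag}\Big(\frac1{(1+2\alpha)^{3/2}},\ \frac{3\alpha^2+4\alpha+2}{(1+\alpha)^2(1+2\alpha)^{5/2}}\Big).
\end{align*}
Evaluating them at $\widehat\sigma_\alpha$ leads to the criterion
\begin{equation}\label{explicit}
H_{n,\alpha}(\that)+\frac{c_\alpha(\widehat\sigma_\alpha)}{n}\left[(p-1)\Big(\frac{1+\alpha}{1+2\alpha}\Big)^{3/2}+\frac{(1+\alpha)^{1/2}(3\alpha^2+4\alpha+2)}{2(1+2\alpha)^{5/2}}\right].
\end{equation}
This is the formula of \cite[Section 3.1]{fjmp}, except that the constant $K_1$ in the arXiv version carries an extra factor $1/\alpha$. Lemma \ref{plug} applies to $\omega$ and $\chi$, and the truncation is inactive for small $\kappa$. By (\ref{m1}), the bias of (\ref{explicit}) is at most $CS/n$ for every design.

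If the errors are i.i.d.\ but not normal, the penalty in (\ref{explicit}) need not be correct even to first order. Under the assumptions on $V$ in Section \ref{ex1} we still have $m_i=0$. Hence $\widehat{RP}_{NH}$ has bias at most $CS/n$, although the error distribution is unknown and may have no moments.

\section{Optimality of the bounds}

It is known that the outer-product matrix overestimates the variance of the score when the $m_i$ are not zero \cite{chow,fre}. One may hope that another criterion avoids the term $b_n$. We show that this is impossible in general, by combining Lemma \ref{cov} with the classical device of averaging over random perturbations.

Let $s_i$ be functions with $|s_i|\le1$ and $\int s_ig_i\,dy=0$, and let $0\le\epsilon\le1$. For $e\in\{-1,1\}^n$ consider the densities $g_i^e=(1+\epsilon e_is_i)g_i$, and let $e=0$ stand for the original ones. Write $E_e$ and $H_\alpha^e$ for the corresponding expectation and objective function. For an integrable statistic $W=W(Y_1,\dots,Y_n)$, put
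\[
\mathrm{bias}_e(W)=E_e[W]-E_e[H_\alpha^e(\that)] .
\]

\begin{theorem}\label{lower}
Assume {\bf R1--R4} for $g_1,\dots,g_n$, and let $\mu_i=E[s_i(Y_i)\ell_i'(0)]$. Then every integrable statistic $W$ satisfies
\[
\max_{e\in\{-1,1\}^n\cup\{0\}}|\mathrm{bias}_e(W)|\ge\frac{\epsilon^2}{2n}\Big(\sum_i\mu_i^TP_{ii}\mu_i-CS\Big).
\]
\end{theorem}

\begin{proof}
Let $\nu_i(v)=E[s_i(Y_i)\ell_i(v)]$. Then
\[
nH_\alpha^e(\that)=nH_\alpha(\that)+\epsilon\sum_ie_i\nu_i(\uh_i).
\]
The likelihood ratio of the perturbed sample is $\Lambda_e=\prod_j(1+\epsilon e_js_j(Y_j))$. Averaging over $e\in\{-1,1\}^n$ gives $2^{-n}\sum_e\Lambda_e=1$ and $2^{-n}\sum_ee_i\Lambda_e=\epsilon s_i(Y_i)$. Therefore
\[
2^{-n}\sum_e\mathrm{bias}_e(W)-\mathrm{bias}_0(W)=-\frac{\epsilon^2}{n}E\sum_is_i(Y_i)\nu_i(\uh_i).
\]
The right-hand side does not depend on $W$. By Lemma \ref{cov} with $k_i=s_i(Y_i)\nu_i$, it equals $\epsilon^2n^{-1}\big(\sum_i\mu_i^TP_{ii}\mu_i+O(S)\big)$. The left-hand side is at most twice the maximum in the statement.
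\end{proof}

For instance, take the MLRM with normal errors and $s_i(y)=\mathrm{sign}(y-X_i^T\beta_0)$. Then
\[
\sum_i\mu_i^TP_{ii}\mu_i=\frac{2c_\alpha(\sigma_0)(p-1)}{\pi\sqrt{1+\alpha}} .
\]
When $S/p$ is small, every criterion thus has bias at least of order $\epsilon^2p/n$ for some densities within relative distance $\epsilon$ of the normal ones.

\subsection{Example: Binary responses in a one-way layout}

Let $\alpha>0$. Divide the observations into $p$ groups of sizes $n_1,\dots,n_p$, and model those in group $j$ as Bernoulli with parameter $\theta_j$, where $\Theta=[1/4,3/4]^p$. Then $q=1$, $h_i=1/n_j$ in group $j$, and $S=\sum_j1/n_j$. Let $\mathcal G_\epsilon$, $0\le\epsilon\le1/4$, be the class of true distributions whose success probabilities satisfy $|\pi_i-1/2|\le\epsilon/2$.

With $\Phi(\eta)=\alpha^{-1}\big(\eta^{1+\alpha}+(1-\eta)^{1+\alpha}\big)^{1/(1+\alpha)}$, one checks that
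\begin{gather*}
\Vh(y,\eta)=\frac1\alpha-\Phi(\eta)-\Phi'(\eta)(y-\eta),\qquad\Vh'(y,\eta)=\Phi''(\eta)(\eta-y),\\
\Phi''(\eta)=\big(\eta^{1+\alpha}+(1-\eta)^{1+\alpha}\big)^{\frac1{1+\alpha}-2}\big(\eta(1-\eta)\big)^{\alpha-1}>0 .
\end{gather*}
So the best-fitting parameter in group $j$ is the group average $\bar\pi_j$, and the MRPE $\widehat\theta_j$ is the group mean $\bar Y_j$ truncated to $[1/4,3/4]$. Conditions {\bf R1--R4} hold on all of $\mathcal G_\epsilon$, with $r=1/8$ and $\lambda=\min_{[1/4,3/4]}\Phi''$. Moreover, $\Phi'(1/2)=0$ and
\begin{equation}\label{phi}
\Phi''(\tfrac12+t)=a\big(1+2ct^2+O(t^4)\big),\qquad a=2^{2-\frac{\alpha}{1+\alpha}},\quad c=(1-2\alpha)(2+\alpha).
\end{equation}

\begin{theorem}\label{sharp}
In this model the following hold, with constants depending only on $\alpha$ and $\kappa$.
\begin{enumerate}
\item[(a)] If every $\pi_i=1/2$, then
\begin{align*}
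E[RP_{NH}]-E[H_\alpha(\that)]&=-\frac{aS}{4n}\Big(c+O\big(1/\min_jn_j\big)\Big),\\
E[\widehat{RP}_{NH}]-E[H_\alpha(\that)]&=-\frac{aS}{4n}\Big(1+O\big(1/\min_jn_j\big)\Big).
\end{align*}
\item[(b)] There is $\epsilon_0(\alpha)>0$ such that, for $\epsilon\le\epsilon_0$,
\[
\inf_W\sup_{\mathcal G_\epsilon}\Big|E[W]-E[H_\alpha(\that)]\Big|=\frac{a\epsilon^2p}{8n}+O\Big(\frac Sn\Big),
\]
where the infimum is over all statistics. The criterion $\widehat{RP}_{NH}-a\epsilon^2p/(8n)$ attains this value up to $O(S/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) All quantities are sums over the groups. In group $j$ let $t=\bar Y_j-1/2$. Then $Et^2=1/(4n_j)$, $Et^4=3/(16n_j^2)+O(n_j^{-3})$ and $Et^6=O(n_j^{-3})$. Neither truncation is active for $t$ near zero. The functions of $t$ expanded below are bounded, so their remainder estimates hold for all $|t|\le1/2$.

The group contributes
\[
n_j\Phi'(\widehat\theta_j)\,t=n_ja\Big(t^2+\frac23ct^4+O(t^6)\Big)
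\]
to $nH_\alpha(\that)-nH_{n,\alpha}(\that)$. The mean of this contribution is $a/4+ac/(8n_j)+O(n_j^{-2})$.

Near $t=0$, with the derivatives of $\Phi$ taken at $1/2+t$, its contributions to the traces in $RP_{NH}$ and $\widehat{RP}_{NH}$ are, respectively,
\begin{align*}
\frac{(\Phi'')^2}{4(\Phi''+t\Phi''')}&=\frac a4(1-2ct^2)+O(t^4),\\
\Big(\frac14-t^2\Big)\Phi''&=\frac a4\big(1+(2c-4)t^2\big)+O(t^4).
\end{align*}
Up to $O(n_j^{-2})$, their means are $a/4-ac/(8n_j)$ and $a/4+ac/(8n_j)-a/(4n_j)$. Subtracting the previous mean and summing over $j$ proves (a).

(b) Apply Theorem \ref{lower} with all $\pi_i=1/2$ and $s_i(y)=2y-1$. The perturbed distributions belong to $\mathcal G_\epsilon$. In group $j$ we have $\mu_i=-a/2$ and $P_{ii}=1/(an_j)$, so $\sum_i\mu_i^2P_{ii}=ap/4$. This gives the lower bound.

For any member of $\mathcal G_\epsilon$ and $i$ in group $j$, we have $m_i=\Phi''(\bar\pi_j)(\bar\pi_j-\pi_i)$ and $P_{ii}=1/(n_j\Phi''(\bar\pi_j))$. The variance of the $\pi_i$ within group $j$ is at most $\epsilon^2/4-(\bar\pi_j-1/2)^2$. Hence
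\[
0\le nb_n\le\sum_j\Phi''(\bar\pi_j)\Big(\frac{\epsilon^2}4-\big(\bar\pi_j-\tfrac12\big)^2\Big)\le\frac{a\epsilon^2p}{4},
\]
where the last inequality follows from (\ref{phi}) for small $\epsilon$. The upper bound now follows from (\ref{m3}).
\end{proof}

Part (a) shows that the order $S/n$ cannot be improved in (\ref{m3}) for any $\alpha>0$, nor in (\ref{m2}) for $\alpha\ne1/2$. In particular, the unbiasedness stated in \cite{fjmp} is not exact. If all groups have the same large fixed size, then $p/n$ is constant and in these cases the bias remains a fixed fraction of the penalty. So the condition $p/n\to0$ cannot be weakened.

\section{Conclusions}

We have shown that the bias of the $RP_{NH}$-criterion is bounded by a constant times the mean squared leverage, for all sample sizes, dimensions and designs, and that this order is attained. For balanced designs, the unbiasedness theorem of \cite{fjmp} thus extends from fixed $p$ to the whole range $p=o(n)$, with remainder $(p/n)^2$. When the penalty is computed from the data, the only additional bias is the explicit term $b_n$, and no criterion can remove a term of this kind in general.

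The results concern the global minimizer over a compact parameter set that contains the best-fitting parameter well inside it. We have not tried to optimize the number of moments in {\bf R2} or to compute the constant $C$.

\end{document}
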